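# Limits of Simplified POMDP Planning: The Worst-Case Size of a Dominating Alternative Observation Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning under partial observability is expensive because the belief tree branches over every observation. Kong and Indelman reveal the true state at selected nodes, which bounds the optimal Q-function from above using only $n$ branches there, where $n$ is the number of states. The bound holds because the state *dominates* the sensor: the real observation can be simulated from it. We determine how far other dominating models, chosen separately at each node, can improve on this.

Consider horizon $L\ge2$, action set $\mathcal A$, returns in $[0,1]$, and a sensor whose likelihood ratios against a reference distribution are at most $e^c$. For fixed $c>0$, small $\varepsilon$ and $n\ge3e^{cL}\log|\mathcal A|/\varepsilon^2$, the worst-case number of alternative observations per node needed for an $\varepsilon$-tight bound is
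$$n\cdot\exp\big(\Theta(e^{cL}\log|\mathcal A|/\varepsilon^{2})\big).$$
For target search with a Gaussian camera and exponentially many cells, we also find a sharp doubly exponential threshold. Below it, every dominating model is asymptotically as loose as full observability.

## 1 Introduction

A robot that plans with a partially observable Markov decision process (POMDP) must reason about observations it has not yet received. With a rich sensor such as a camera, these cannot be enumerated. Sampling-based solvers avoid enumeration and give guarantees that hold with high probability [3,4,5].

A second line of work simplifies the problem and bounds the resulting error. Examples include cheaper observation models [6], subsets of the states and observations [7], quantized observations [8], and selective open-loop planning [2,9]. Kong and Indelman [1] switch selected nodes of the belief tree to an *alternative observation space*. For a general alternative model, their upper bound is never below the fully observable (QMDP) bound. They note that specific choices can do better, and they develop the choice in which the state is revealed.

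That choice is safe for all rewards and dynamics because it dominates the sensor in Blackwell's sense [10]. It is also the most optimistic model with this property. It is therefore natural to look for a dominating model that is still compact but reveals less.

The closest results we know concern channel upgrading. If a channel with a fixed number $n$ of inputs is replaced by the best dominating channel with $m$ outputs, the worst-case excess mutual information has order $m^{-2/(n-1)}$ [12,13]. These results treat a single observation, and the rate gives no decay until $m$ is exponential in $n$. Grid-based POMDP bounds [14,15] are also dominating models (Remark 1). We know of no earlier result that determines how the necessary size grows with the horizon.

In this paper, we show that the size is governed by how many states the future observations could tell apart. For a camera, a compact dominating model has to give away a short list of candidate states, and later images resolve the list. Conversely, in every POMDP, a random list that is too long to resolve is almost harmless. Our contributions are as follows.

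**(a)** For every POMDP with finitely many states and actions, we construct dominating models whose size is linear in $n$ and independent of the original observation space. The remaining factor depends on the horizon, the number of actions, the accuracy and an information bound on the sensor (Theorem 1).

**(b)** For bounded likelihood ratios and enough states, we prove a lower bound that matches in all of $n$, $L$, $|\mathcal A|$ and $\varepsilon$, up to a constant in the exponent (Theorem 2).

**(c)** For cameras with independent pixel noise and a moment condition, we identify the exact doubly exponential rate. This lower bound also holds under approximate dominance (Theorem 3).

**(d)** For a Gaussian camera, a single model that dominates at every belief can need $e^{\Omega(n)}$ symbols already at horizon one (Corollary 2).

Several ingredients are classical. The optimism of sampled problems is standard in stochastic programming [16]. Truncating likelihood ratios and counting $k$-point distributions come from channel resolvability [17], where they also produce doubly exponential counts. The support count in Theorem 2 is a rectangle-covering argument [18], and our camera is a form of pulse-position signalling [19]. All proofs are in the appendices.

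## 2 Preliminaries and Notations

A POMDP is a tuple $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,b_0,r\rangle$. The state space has $n$ elements, the action set is finite with $|\mathcal A|\ge2$, and $\mathcal Z$ is finite or Euclidean. With horizon $L$, the agent takes actions $a_0,\dots,a_L$ and receives observations $z_t\sim\mathbb P_Z(\cdot\mid x_t)$ for $1\le t\le L$.

Transitions and rewards may depend on time. We normalize so that $r_t\ge0$ and $\sum_t\max r_t\le1$. Logarithms are natural.

Write $b^a$ for the belief propagated from $b$ by action $a$, and $b_z$ for the posterior of $b$ after observing $z$. The optimal values satisfy
$$V_t(b)=\max_a\big[r_t(b,a)+V^-_{t+1}(b^a)\big],\qquad V_t^-(b)=\mathbb E_zV_t(b_z),\qquad V^-_{L+1}=0.$$
They are convex in $b$. The optimal Q-function at the root is $Q^*(a)=r_0(b_0,a)+V_1^-(b_0^a)$.

## 3 Dominating Observation Belief Trees

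### 3.1 Definition of a Dominating Topology

An *alternative model* is a finite set $\mathcal O$ of symbols with a kernel $\mathbb P_O(o\mid x)$.

**Definition 1.** The model *$\eta$-dominates* the sensor at a belief $b$ if there is a kernel $G$ from $\mathcal O$ to $\mathcal Z$ with the following property. Draw
$$x\sim b,\qquad o\sim\mathbb P_O(\cdot\mid x),\qquad z'\sim G(\cdot\mid o),\qquad z\sim\mathbb P_Z(\cdot\mid x).$$
Then the laws of $(x,z')$ and $(x,z)$ differ by at most $\eta$ on every event. When $\eta=0$, the model *dominates* at $b$.

Dominance is necessary for a guarantee that holds whatever decision follows the node [10,11]. For finite $\mathcal Z$, the smallest possible $\eta$ equals
$$\min_G\ \max_{r:\mathcal X\times\mathcal Z\to[0,1]}\mathbb E\,[r(x,z)-r(x,z')].$$
Exchanging the minimum and maximum gives a one-step problem on which the alternative model underestimates the optimal value by at least this amount.

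A *topology* $\tau$ assigns to each propagated node, measurably, either the original sensor or an alternative model. Its *width* is the largest number of observations at a node. It is *dominating* if each alternative model dominates at the belief of its node. Let $ub(\tau,a)$ be the optimal Q-function at the root of the resulting tree.

The fully observable topologies of [1] are a special case. We allow a different model at every node, chosen with full knowledge of the POMDP.

For a model used at the first level after action $a$, let $b=b_0^a$ and define
$$U(a)=r_0(b_0,a)+\mathbb E_oV_1(b_o).$$
This is the Q-value when that node alone is simplified.

**Lemma 1.**

*(a) Let $z$ have its predictive law under $b$. Let $q$ be a random belief that takes $m$ values and satisfies $\mathbb E[q\mid z]=b_z$. Then some $m$-symbol model dominates at $b$ and has posterior $b_o$ distributed as $q$.*

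*(b) Every dominating topology satisfies $ub(\tau,a)\ge U(a)\ge Q^*(a)$.*

### 3.2 Performance Guarantees

Let $c>0$ and $\lambda\in(0,\infty)$. The sensor is *$(c,\lambda)$-bounded* if it has densities $\ell(z\mid x)$ with respect to a probability measure $R$ such that
$$\int\ell(z\mid x)^{1+\lambda}\,R(dz)\le e^{\lambda c}\qquad\text{for all }x.$$
This bounds its Rényi capacity of order $1+\lambda$ by $c$. It is *$(c,\infty)$-bounded* if $\ell\le e^c$. Put
$$\sigma=\frac1{2+1/\lambda},\qquad \Gamma=\frac1{1-e^{-c\sigma}},$$
so that $\sigma=1/2$ when $\lambda=\infty$.

We first bound what the planner gains when its belief is replaced by $k$ particles.

**Lemma 2.** *Consider a POMDP with horizon $H\ge0$ and a $(c,\lambda)$-bounded sensor. Let $\hat b$ be the empirical distribution of $k$ independent samples from $b$. Then*
$$\mathbb E\,V_0(\hat b)\le V_0(b)+5\Gamma\Big(\frac{e^{cH}\log|\mathcal A|}{k}\Big)^{\sigma}.$$

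Our alternative model performs one step of a particle filter. It represents the propagated belief by $k$ particles, weights them by an observation, and resamples. The resampled belief is the alternative observation. A linear programming argument shows that only $n$ initial particle sets are needed.

**Theorem 1.** *For every POMDP with a $(c,\lambda)$-bounded sensor and every integer $k\ge1$, there is a dominating topology $\tau$ of width at most $n4^{k-1}$ such that, for all $a$,*
$$0\le ub(\tau,a)-Q^*(a)\le10\Gamma^2\Big(\frac{e^{cL}\log|\mathcal A|}{k}\Big)^{\sigma}.$$

For $k=1$, the construction is full observability. The selection of the $n$ particle sets uses the value function, so Theorem 1 is an existence result. Omitting that selection gives explicit, reward-independent models with the same guarantee and at most $n^k$ symbols.

## 4 Specific Case: Target Search with a Camera

A target occupies one of $n$ cells, and an image $z=(y_1,\dots,y_n)$ has one pixel per cell. Given the target cell, the pixels are independent. The target pixel has law $P_1$ and every other pixel has law $P_0$. We assume that $P_1\ne P_0$ and that $P_1$ has a density $\varphi$ with respect to $P_0$. Define
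$$C=\int\log\varphi\,dP_1,\qquad \theta=1-\operatorname*{ess\,inf}_{P_0}\varphi\in(0,1].$$
With $R=P_0^{\otimes n}$, the likelihood ratio is $\ell(z\mid x)=\varphi(y_x)$. We use two examples.

- **Clutter camera.** The target pixel is always lit, and every other pixel is lit with probability $p=e^{-c}$. This sensor is $(c,\infty)$-bounded, with $C=c$ and $\theta=1$.
- **Gaussian camera.** Here $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\alpha,1)$ with $\alpha>0$. Then $C=\alpha^2/2$ and $\theta=1$.

In the *search problem with $D$ colours*, $D$ is even, $2\le D\le n$, and cell $x$ has colour $x\bmod D$. The target is uniformly distributed and never moves. An action names $D/2$ colours. The only reward is paid at time $L$, and it equals 1 if $a_L$ contains the target's colour and 0 otherwise.

The root action has no effect, so we write $Q^*$ and $U$ without an argument. Full observability gives $U=1$.

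Let $\mathrm{Top}(W)$ be the sum of the $D/2$ largest coordinates of $W\in\mathbb R^D$. Let $I_j$ be a sum of $j$ independent copies of $\log\varphi(y)$ with $y\sim P_1$.

**Lemma 3.** *With belief $q$ and $j$ images remaining, the optimal value is $\mathbb E\,\mathrm{Top}(W)$, where*
$$W_i=\sum_{x\text{ of colour }i}q(x)\Lambda_x.$$
*The $\Lambda_x$ are independent, and each is a product of $j$ independent copies of $\varphi(y)$ with $y\sim P_0$. Moreover, for every $M\ge1$,*
$$Q^*\le\tfrac12+\sqrt{DM/n}+\mathbb P(I_L>\log M).$$

### 4.1 Performance Limits

The clutter camera shows that Theorem 1 is tight for $\lambda=\infty$, even if only one node is simplified.

**Theorem 2.** *For every $c>0$ there are $\varepsilon_0,\kappa_0>0$ with the following property. Consider the search problem with the clutter camera, $L\ge2$, $0<\varepsilon\le\varepsilon_0$ and $n\ge De^{cL}/\varepsilon^2$. If an $m$-symbol model dominates at the uniform belief and $U\le Q^*+\varepsilon$, then*
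$$m\ge n\exp\big(\kappa_0De^{cL}/\varepsilon^2\big).$$

**Corollary 1.** *Let $m^*$ be the least width such that every POMDP with $n$ states, $|\mathcal A|$ actions, horizon $L$ and a $(c,\infty)$-bounded sensor has a dominating topology of at most that width with $ub(\tau,a)\le Q^*(a)+\varepsilon$ for all $a$. If $L\ge2$, $\varepsilon\le\varepsilon_0$ and $n\ge3e^{cL}\log|\mathcal A|/\varepsilon^2$, then*
$$\log\frac{m^*}{n}=\Theta\Big(\frac{e^{cL}\log|\mathcal A|}{\varepsilon^2}\Big),$$
*with constants depending only on $c$.*

These instances have exponentially many states in $L$. For the smallest $n$ allowed in Theorem 2, the bound is $e^{\Omega(n)}$, a fixed power of the size $2^n$ of the original observation space.

The proof of Theorem 2 uses zeros of the likelihood. The next lemma shows that the obstruction needs neither zeros nor exact dominance.

**Lemma 4.** *For every pair $(P_0,P_1)$ and every $\delta>0$, there are $\kappa,\eta>0$, independent of $n$ and $m$, with the following property. If an $m$-symbol model $\eta$-dominates the camera at the uniform belief, there are lists $S(o)\subseteq\mathcal X$ such that*
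$$|S(o)|\le\kappa\log(2+m/n),\qquad \mathbb P\big(x\in S(o)\big)\ge\theta-\delta,$$
*where $x$ is uniform and $o\sim\mathbb P_O(\cdot\mid x)$.*

A list of length $K$ can be resolved with about $(\log K)/C$ further images. This gives a threshold at $\log\log(m/n)=CL$.

**Theorem 3.** *Fix a pair $(P_0,P_1)$ with $C<\infty$, and let $0<\zeta<C$.*

*(a) For every $\delta>0$ there are $\eta>0$ and $L_0$ such that the following holds in the two-colour search problem with $L\ge L_0$ and $n\ge e^{(C+\zeta)L}$. We have $Q^*\le\frac12+\delta$. However, every model that $\eta$-dominates at the uniform belief and has*
$$m\le n\exp\big(e^{(C-\zeta)L}\big)$$
*symbols gives $U\ge\frac{1+\theta}2-\delta$.*

*(b) Suppose $\int\varphi^{1+\lambda}dP_0<\infty$ for some $\lambda>0$. Then every POMDP with this camera has a dominating topology of width at most $n\exp(e^{(C+\zeta)L})$ whose gap $\max_a[ub(\tau,a)-Q^*(a)]$ tends to zero as $L\to\infty$. For fixed $|\mathcal A|$, the convergence is uniform in $n$, the dynamics and the rewards.*

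For the Gaussian camera, $\theta=1$. Below the threshold, every dominating model therefore reports a value close to 1, as QMDP does, while the true value is close to $1/2$.

**Remark 1 (Connections with grid-based bounds).** Grid and point-based upper bounds write each posterior as a convex combination of $m$ stored beliefs and interpolate upper bounds stored at those beliefs [14,15]. By Lemma 1(a), the interpolation weights define a dominating $m$-symbol model. Theorems 2 and 3(a) therefore also bound the number of beliefs needed for such an interpolation at the first level, even if the stored values are exact.

### 4.2 Bounds Analysis

**Identifying the optimal action.** The method of [1] stops when the lower bound of one action exceeds the upper bounds of all others. Take the problem of Theorem 3(a) with $\delta<\theta/4$. Add a root action leading to a new absorbing state that pays $(2+\theta)/4$ at time $L$. At later times, this action copies an old one.

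The new action is optimal by a margin of at least $\theta/4-\delta$. Yet every dominating topology of width at most $n\exp(e^{(C-\zeta)L})$ gives the other actions upper bounds above $(2+\theta)/4$. No correct lower bound can then satisfy the stopping condition.

**One model for all nodes.** In [1], all simplified nodes share one alternative model. If that model must dominate at every belief, as full observability does, a long horizon is not needed for a lower bound.

Consider the *pair problem*, with $L=1$. Its actions are ordered pairs of distinct cells. The root action places the target uniformly on the chosen pair. The final action earns 1 if its first cell is the target. With the Gaussian camera, $Q^*(a)=\Phi(\alpha/\sqrt2)<1$ for every $a$, where $\Phi$ is the standard normal distribution function.

**Corollary 2.** *For the Gaussian camera and every $\delta>0$, there is $\kappa_1>0$ such that the following holds for all large $n$. Every model that dominates at all beliefs and has at most $e^{\kappa_1n}$ symbols gives $\max_aU(a)\ge1-\delta$ in the pair problem.*

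In contrast, Theorem 1 achieves any fixed accuracy on this problem with node-dependent models of size polynomial in $n$.

**The recursive lower bound.** The search problem also shows that Theorem 2 of [1] needs an additional hypothesis. Its recursion minimizes over actions after simplified nodes and maximizes after original nodes. Reveal the state at one level before the last, and keep the camera at all other levels. The minimized action has no effect, and the final maximization knows the target. The recursion thus returns 1 as a lower bound, although $Q^*$ can be close to $1/2$. Adding a clock to the state makes this example time-homogeneous. None of our results uses that recursion.

## 5 Conclusion

For sensors with bounded likelihood ratios and enough states, we determined the worst-case size of a dominating alternative observation space up to a constant in the exponent. Relative to full observability, a tight bound costs a factor that is doubly exponential in the horizon. The same growth occurs for a static target observed in Gaussian noise.

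The lower bounds concern guarantees obtained through exact or approximate dominance. They do not restrict sampling-based estimators, or models whose guarantees hold only for particular rewards and dynamics. We leave open whether the $n$ particle sets in Theorem 1 can be selected efficiently.

## A Proof of Lemma 1

(a) Given $(z,q)$, draw $x\sim q$. Then $\mathbb P(x\mid z)=\mathbb E[q(x)\mid z]=b_z(x)$, so $(x,z)$ has the true joint law. Given $q$, the state has law $q$ and is independent of $z$. Use $q$ as the symbol. Take for $\mathbb P_O$ the conditional law of $q$ given $x$, and for $G$ the conditional law of $z$ given $q$.

(b) For a dominating model, $(x,z')$ has the true law, and $x$ is independent of $z'$ given $o$. Hence $b_{z'}=\mathbb E[b_o\mid z']$, and Jensen's inequality gives
$$\mathbb E_oV_t(b_o)\ge V_t^-(b).$$
By backward induction, the tree value at a posterior node of depth $t$ with belief $b$ is at least $V_t(b)$. At depth 1 this gives $ub(\tau,a)\ge U(a)$. The display with $t=1$ gives $U(a)\ge Q^*(a)$. ∎

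## B Proof of Lemma 2

We use the following case of the inequality for self-bounding functions [20]. Let $\xi_1,\dots,\xi_k$ be independent elements of $\mathcal X$, let $\mathcal F\subseteq[0,1]^{\mathcal X}$, and let $Y=\sup_{f\in\mathcal F}\sum_if(\xi_i)$. Then
$$\mathbb Ee^{uY}\le\exp\big((e^u-1)\mathbb EY\big)\qquad(u\ge0).$$
The variable $Y$ is self-bounding because deleting a sample lowers it by an amount in $[0,1]$, and these decreases sum to at most $Y$.

Let $Y_a$, $a\in\mathcal A$, be variables of this form. Jensen's inequality and $e^u-1\le u+u^2$ give, for $0<u\le1$,
$$\mathbb E\max_aY_a\le\frac1u\log\sum_a\mathbb Ee^{uY_a}\le(1+u)\max_a\mathbb EY_a+\frac{\log|\mathcal A|}u.\tag{1}$$

**Truncation.** For $0\le s\le H$, put
$$u_s=\Big(\frac{e^{cs}\log|\mathcal A|}k\Big)^\sigma,\qquad M_s=e^{cs}u_s^{-1/\lambda},\qquad\bar u=\sum_{s=0}^Hu_s\le\Gamma u_H.$$
Since $1/\sigma=2+1/\lambda$,
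$$M_s\log|\mathcal A|/k=u_s^2.\tag{2}$$
We show that the error is at most $5\bar u$. Values lie in $[0,1]$, so we may assume $\bar u\le1$.

Let $\Lambda_s=\prod_{j=1}^s\ell(z_j\mid x_j)$. Call a trajectory *alive* at time $s$ if $\Lambda_j\le M_j$ for all $j\le s$. For finite $\lambda$, successive conditioning gives $\mathbb E\Lambda_s^\lambda\le e^{\lambda cs}$ under every policy and initial state. Markov's inequality then gives $\mathbb P(\Lambda_s>M_s)\le u_s$. For $\lambda=\infty$, this probability is zero.

Let $v(b')$ be the optimal value from initial belief $b'$ when rewards count only while the trajectory is alive. For every $b'$,
$$V_0(b')-\bar u\le v(b')\le V_0(b').\tag{3}$$

**Unnormalized recursion.** For a history $h=(a_0,z_1,\dots,a_{s-1},z_s)$, define
$$w_h(x_0,x)=\mathbb E\big[\Lambda_s\mathbf 1\{\text{alive at }s,\ x_s=x\}\mid x_0\big].$$
The expectation is over the state path under the actions in $h$, with the observations held fixed. The truncation and the identity $\int\ell\,dR=1$ give
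$$\sum_xw_h(x_0,x)\le M_s,\qquad\int\sum_xw_{haz}(x_0,x)\,R(dz)\le\sum_xw_h(x_0,x).\tag{4}$$
Set
$$g_h(b',a)=\sum_{x_0,x}b'(x_0)w_h(x_0,x)r_s(x,a)+\int v_{haz}(b')\,R(dz),\qquad v_h(b')=\max_ag_h(b',a),$$
omitting the integral when $s=H$. This is dynamic programming for the truncated problem, with observations integrated against $R$. Thus $v_\emptyset=v$.

Unrolling the recursion writes $g_h(b',a)$ as a supremum, over continuation policies $\pi$, of linear functions $\sum_{x_0}b'(x_0)f_\pi(x_0)$. By (4) and the reward normalization, $0\le f_\pi\le M_s$. We may therefore apply (1) to $Y_a=kg_h(\hat b,a)/M_s$ with $u=u_s$. Using (2), we obtain
$$\mathbb Ev_h(\hat b)+1\le(1+u_s)\big(\max_a\mathbb Eg_h(\hat b,a)+1\big).\tag{5}$$

**Induction.** Let $\Pi_s=\prod_{j=s}^H(1+u_j)$, with $\Pi_{H+1}=1$. We claim that every history of depth $s$ satisfies
$$\mathbb Ev_h(\hat b)+1\le\Pi_s\big(v_h(b)+1\big).$$
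The immediate reward in $g_h$ is nonnegative and linear in the belief, and $R$ is a probability measure. The claim at depth $s+1$ therefore gives
$$\mathbb Eg_h(\hat b,a)+1\le\Pi_{s+1}\big(g_h(b,a)+1\big).$$
At depth $H$ this holds with equality. Substitution into (5) proves the claim.

At the root, $\mathbb Ev(\hat b)-v(b)\le2(e^{\bar u}-1)\le4\bar u$. Together with (3), this proves the lemma. ∎

## C Proof of Theorem 1

We build the tree from the root down. Consider a propagated node at level $t$ with belief $b$, and put
$$\epsilon_t=5\Gamma\big(e^{c(L-t+1)}\log|\mathcal A|/k\big)^\sigma.$$
The function $V_t$ is the value of a POMDP with horizon $L-t$. The function $V_t^-$ is the value of one with horizon $L-t+1$, whose first step has zero reward and the identity transition. Lemma 2 applies to both with error at most $\epsilon_t$.

**Selecting particle sets.** Let $\tilde b$ range over the finitely many empirical distributions of $k$ states. Consider the linear program
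$$\min_{\nu\ge0}\ \sum_{\tilde b}\nu(\tilde b)V_t^-(\tilde b)\qquad\text{subject to}\qquad\sum_{\tilde b}\nu(\tilde b)\,\tilde b=b.$$
Its $n$ constraints force $\nu$ to have total mass one. The law of $\hat b$ is feasible and has objective at most $V_t^-(b)+\epsilon_t$. Choose an optimal basic solution $\nu$. It has at most $n$ nonzero entries.

**Resampling.** Draw $\tilde b\sim\nu$, and draw $z$ from its predictive law under $\tilde b$. Let $q$ be the empirical distribution of $k$ independent samples from $\tilde b_z$.

Since $\nu$ has mean $b$, the observation has its predictive law under $b$, and
$$\mathbb E[q\mid z]=\mathbb E[\tilde b_z\mid z]=b_z.$$
Each $\tilde b$ is supported on at most $k$ states, so it produces at most $\binom{2k-1}k\le4^{k-1}$ values of $q$. Lemma 1(a) gives a dominating model with at most $n4^{k-1}$ symbols. A second application of Lemma 2 gives
$$\mathbb EV_t(q)\le\mathbb EV_t(\tilde b_z)+\epsilon_t=\mathbb EV_t^-(\tilde b)+\epsilon_t\le V_t^-(b)+2\epsilon_t.$$

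By backward induction, the tree value at a posterior node of depth $t$ exceeds $V_t$ at its belief by at most $2\sum_{j>t}\epsilon_j$. The same step at the root, for a fixed action, gives
$$ub(\tau,a)-Q^*(a)\le2\sum_{t=1}^L\epsilon_t\le10\Gamma^2\big(e^{cL}\log|\mathcal A|/k\big)^\sigma.$$
The left inequality of the theorem is Lemma 1(b). ∎

## D Proof of Lemma 3

Given target $x$, the remaining images have density $\Lambda_x$ with respect to $R^{\otimes j}$. Only the last action matters. Optimizing it for each image sequence gives the value $\mathbb E\,\mathrm{Top}(W)$. Note that $\mathbb E\sum_iW_i=1$.

An action includes exactly as many colours as it excludes, so
$$\mathrm{Top}(W)\le\tfrac12\sum_iW_i+\tfrac12\sum_i|W_i-1/D|.$$
Take $q$ uniform and $j=L$. Then $\sum_i|\mathbb EW_i-1/D|\le D/n$. Split each $\Lambda_x$ according to whether $\Lambda_x\le M$.

The bounded part has second moment at most $M$. Its contributions to the $W_i$ have variances summing to at most $M/n$. By Cauchy–Schwarz, their mean absolute deviations sum to at most $\sqrt{DM/n}$.

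The remaining contributions are nonnegative and have total mean
$$\mathbb E[\Lambda_x\mathbf 1\{\Lambda_x>M\}]=\mathbb P(I_L>\log M).$$
Their mean absolute deviations sum to at most twice this. Hence
$$\sum_i\mathbb E|W_i-1/D|\le D/n+\sqrt{DM/n}+2\mathbb P(I_L>\log M).$$
The bound follows from $D/n\le\sqrt{DM/n}$. ∎

## E Proofs of Theorem 2 and Corollary 1

Assume $\varepsilon\le(1-p)/1024$, and put
$$\omega=p^{L-1},\qquad J=\Big\lfloor\frac1\omega\Big(\frac{1-p}{512\varepsilon}\Big)^2\Big\rfloor,\qquad K=\frac{DJ}4.$$
Then $\omega\le p$, $J\omega\ge1$, and
$$K\ge\frac3{16}De^{c(L-1)}\Big(\frac{1-p}{512\varepsilon}\Big)^2.\tag{6}$$

**Step 1: beliefs with small support have high value.** We show that $V_1(q)\ge\frac12+4\varepsilon$ whenever $q$ is supported on at most $K$ cells.

Let $\mu_i$ be the mass of colour $i$, and call the colour *heavy* if $\mu_i\ge1/(2D)$. If fewer than $D/2$ colours are heavy, the $D/2$ lightest have total mass below $1/4$. Ignoring the images then earns more than $3/4$, which suffices.

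Otherwise, at least $D/2$ colours are heavy. At most $K/J=D/4$ colours contain more than $J$ support cells. So at least $D/4$ colours are heavy and contain at most $J$ support cells. Call these colours *good*.

Apply Lemma 3 with $j=L-1$. The variables $\omega\Lambda_x$ are independent Bernoulli$(\omega)$. Put $d_i=\inf_y\mathbb E|W_i-y|$. Partition the colours into pairs and choose the larger coordinate in each pair. This gives
$$V_1(q)\ge\frac12+\frac12\sum_{\text{pairs }\{i,i'\}}\mathbb E|W_i-W_{i'}|\ge\frac12+\frac14\sum_id_i.\tag{7}$$
The last step uses independence, which gives $\mathbb E|W_i-W_{i'}|\ge\max(d_i,d_{i'})$.

For a good colour, pad its weights with zeros to length $J$. For fixed $y$, the quantity $\mathbb E|W_i-y|$ is convex and symmetric in these weights. Equalizing them cannot increase it. With $N\sim\mathrm{Bin}(J,\omega)$, we obtain
$$d_i\ge\frac{\mu_i}{J\omega}\inf_y\mathbb E|N-y|\ge\frac{\mu_i}{2J\omega}\,\mathbb E|N-\mathbb EN|.$$

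The variance $v$ of $N$ satisfies $v\ge(1-p)J\omega\ge1-p$. Its fourth central moment is at most $3v^2+v\le4v^2/(1-p)$. Hölder's inequality gives
$$\mathbb E|N-\mathbb EN|\ge\frac{v^{3/2}}{\big(\mathbb E(N-\mathbb EN)^4\big)^{1/2}}\ge\frac{1-p}2\sqrt{J\omega}.$$
Thus $d_i\ge(1-p)/(8D\sqrt{J\omega})$ for each good colour. By (7),
$$V_1(q)-\frac12\ge\frac{1-p}{128\sqrt{J\omega}}\ge4\varepsilon.$$

**Step 2: large supports must be common.** Lemma 3 with $M=e^{cL}$ gives $Q^*\le\frac12+\varepsilon$, since $I_L=cL$. Hence $U\le\frac12+2\varepsilon$. Let $S_o$ be the support of $b_o$. Every belief has value at least $1/2$, so Step 1 implies
$$\mathbb P(|S_o|>K)\ge\tfrac12.\tag{8}$$

**Step 3: each large support is rare.** Dominance at the uniform belief means that, for every $x$,
$$\mathbb P_Z(\cdot\mid x)=\sum_o\mathbb P_O(o\mid x)\,G(\cdot\mid o).$$
The target pixel is always lit. Therefore $G(\cdot\mid o)$ lights every pixel of $S_o$ with probability one.

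For $x\in S_o$, the real camera lights all of $S_o$ with probability $p^{|S_o|-1}$. It follows that
$$\mathbb P_O(o\mid x)\le p^{|S_o|-1},\qquad\mathbb P(o)\le\frac{|S_o|\,p^{|S_o|-1}}n.$$
By (6), if $\varepsilon_0$ is small enough in terms of $c$, then $sp^{s-1}\le\frac12e^{-cK/2}$ for all $s>K$. Summing over the symbols and using (8) gives $m\ge ne^{cK/2}$. With (6), this proves Theorem 2. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $\sigma=1/2$ and
$$k=\big\lceil100\Gamma^4e^{cL}\log|\mathcal A|/\varepsilon^2\big\rceil.$$
For the lower bound, take the largest even $D$ with $\binom D{D/2}\le|\mathcal A|$, and duplicate actions as needed. Then $2^{D/2}\le|\mathcal A|\le4^D$. Hence $D=\Theta(\log|\mathcal A|)$ and $D\le3\log|\mathcal A|$. Theorem 2 and Lemma 1(b) now apply. ∎

## F Proof of Lemma 4

It suffices to prove the bound $\theta-5\delta$ for $0<\delta<1$. Call a pixel *dark* if its value lies in
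$$B=\{y:\varphi(y)\le1-\theta+\delta\}.$$
Then $\beta=P_0(B)>0$ and $P_1(B)\le(1-\theta+\delta)\beta$. Set $\eta=\delta^2\beta/2$. With $z'\sim G(\cdot\mid o)$ as in Definition 1, let
$$T(o)=\{i:\ \mathbb P(y'_i\in B\mid o)\le(1-\delta)\beta\}.$$

**The target is often in $T(o)$.** Given $o$, the image $z'$ is independent of $x$. Hence
$$(1-\delta)\beta\,\mathbb P(x\notin T(o))\le\mathbb P(y'_x\in B)\le(1-\theta+\delta)\beta+\eta.$$
This implies
$$\mathbb P(x\in T(o))\ge\theta-3\delta.\tag{9}$$

**Long lists are rare.** Call an image *unusual on $T$* if at most $(1-\delta/2)\beta|T|$ of its pixels in $T$ are dark. Given $(x,o)$, Markov's inequality shows that $z'$ is unusual on $T(o)$ with probability at least
$$1-\frac{1-\delta}{1-\delta/2}\ge\frac\delta2.$$
Let $K\ge4/\delta$. Let $E$ be the set of pairs $(x,z)$ for which some symbol $o$ has $x\in T(o)$, $|T(o)|>K$, and $z$ unusual on $T(o)$. Then
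$$\frac\delta2\,\mathbb P\big(x\in T(o),\ |T(o)|>K\big)\le\mathbb P((x,z')\in E)\le\mathbb P((x,z)\in E)+\eta.\tag{10}$$

Fix a set $T$ of size $s>K$. The target lies in $T$ with probability $s/n$. Given such a target, the number of dark non-target pixels of $z$ in $T$ is $\mathrm{Bin}(s-1,\beta)$.

Since $s\ge4/\delta$, an unusual image requires this count to fall at least $\delta\beta s/4$ below its mean. Hoeffding's inequality bounds that probability by $e^{-\delta^2\beta^2s/8}$. A union bound over the symbols gives
$$\mathbb P((x,z)\in E)\le\frac mn\sup_{s>K}se^{-\delta^2\beta^2s/8}.$$

Take $K=\kappa\log(2+m/n)$. For $\kappa$ large enough in terms of $\delta$ and $\beta$, we have $K\ge4/\delta$ and the last bound is at most $\delta^2/2$. Then (10) gives
$$\mathbb P\big(x\in T(o),\ |T(o)|>K\big)\le2\delta.$$
Set $S(o)=T(o)$ if $|T(o)|\le K$, and $S(o)=\emptyset$ otherwise. By (9), $\mathbb P(x\in S(o))\ge\theta-5\delta$. ∎

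## G Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3(a).** Apply Lemma 3 with $M=e^{(C+\zeta/2)L}$. Then $M/n\le e^{-\zeta L/2}$, and the law of large numbers gives $\mathbb P(I_L>\log M)\to0$. Hence $Q^*\le\frac12+\delta$ for large $L$.

Take $\eta$ and the lists from Lemma 4. The lists have length at most
$$K=\kappa\big(e^{(C-\zeta)L}+\log3\big).$$
Put $M'=e^{(C-\zeta/2)L}$. Call a cell *detected* if the product of $\varphi$ over its pixels in images $2,\dots,L$ is at least $M'$. If a cell of $S(o)$ is detected, the planner names the colour of one such cell. Otherwise, it names a uniformly random colour.

Given the target, these images are independent of $o$. By Markov's inequality, each non-target cell is detected with probability at most $1/M'$. Consider the event that the target is detected and no other listed cell is. It fails with probability at most
$$K/M'+\mathbb P(I_{L-1}<\log M'),$$
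which tends to zero uniformly in $n$ and the model.

On this event, the planner succeeds surely if $x\in S(o)$, and with probability $1/2$ otherwise. Hence, for large $L$,
$$U\ge\frac{1+\mathbb P(x\in S(o))}2-o(1)\ge\frac{1+\theta}2-\delta.\qquad∎$$

**Proof of Theorem 3(b).** As $\lambda\downarrow0$, the function $(\varphi^\lambda-1)/\lambda$ decreases to $\log\varphi$. The moment assumption allows monotone convergence, so
$$\frac1\lambda\log\int\varphi^{1+\lambda}dP_0\le\int\frac{\varphi^\lambda-1}\lambda\,dP_1\longrightarrow C.$$
The camera is therefore $(C+\zeta/2,\lambda)$-bounded for some $\lambda>0$ independent of $n$.

Apply Theorem 1 with $k=\lceil e^{(C+\zeta)L}/2\rceil$. The width is at most $n\exp(e^{(C+\zeta)L})$, and the gap is at most $10\Gamma^2(2e^{-\zeta L/2}\log|\mathcal A|)^\sigma$. ∎

**Proof of Corollary 2.** The model dominates at the uniform belief. Lemma 4 gives lists of length at most $K=\kappa\log(2+m/n)$ that contain a uniform target with probability at least $1-\delta/2$.

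Choose the root pair uniformly. The target is then uniform. Given $(x,o)$, the other cell of the pair is uniform among the remaining $n-1$ cells. Naming a member of the pair that lies in $S(o)$ therefore succeeds with probability at least
$$1-\frac\delta2-\frac K{n-1}.$$
For small $\kappa_1$ and large $n$, this is at least $1-\delta$. Some root action achieves at least this average. ∎
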